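\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\MC}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\op}{\mathrm{op}}
\let\hat\widehat

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Semidefinite clustering of a rare Gaussian population\\ in high dimensions: the exponents $4$ and $10/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
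\maketitle

\begin{abstract}
Zhou (2024) proved that a centered max-cut semidefinite program separates two populations once the signal-to-noise ratio $s^2$ exceeds a large multiple of $w^{-4}$, where $w$ is the proportion of the smaller population. We determine how far this condition can be weakened. Our setting is $n$ Gaussian observations in $\R^p$ with identity covariance, where $w\to0$, both $n$ and $p/n$ exceed a fixed power of $1/w$, $s^2w^2\to\infty$, and $s^2w^4$ is bounded. For the solution matrix the exponent $4$ is sharp, and the threshold is exactly $s^2w^4=1$. For its leading eigenvector the sharp exponent is $10/3$. The signs of this vector misclassify a fraction $\Phi(-z)+o(1)$ of the sample, where $z^6/(1+z^2)=s^6w^{10}/16$. Thus the labels can be recovered while the matrix is asymptotically no closer to the truth than the zero matrix. On the other hand, if $s^2=w^{-\alpha}$ with $3<\alpha<10/3$, these signs are wrong on half of the sample, although the signs of the first principal component are wrong on only $o(wn)$ points. We also show that the program's assumption on the variance discrepancy is necessary up to a constant factor for balanced clusters, where it had been conjectured to be much too strong.
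\end{abstract}

\section{Introduction}

We ask how much data a semidefinite program needs in order to pick out a rare population. The question comes from genetics, where each of $n$ individuals is typed at $p$ markers, $p$ is much larger than $n$, and a single marker says little about ancestry.

Let $X\in\R^{n\times p}$ have independent rows. The rows in $\MC_1$ have mean $\mu^{(1)}$ and the rows in $\MC_2=[n]\setminus\MC_1$ have mean $\mu^{(2)}$. Write $n_1=|\MC_1|=wn$ with $w\le1/2$. We wish to estimate the membership vector $u=\one_{\MC_1}-\one_{\MC_2}$. For noise of unit scale, the separation, the average feature quality and the signal-to-noise ratio (SNR) are
\[
\Delta=|\mu^{(1)}-\mu^{(2)}|,\qquad \gamma=\Delta^2/p,\qquad s^2=\min\{p\gamma,\;np\gamma^2\}.
\]

\noindent{\bf The estimator.}
Let $E_n=\one\one^T$ and $P=I_n-E_n/n$, and let $Y=PX$ be the centered data, with rows $Y_i$. Let $\M=\{Z\succeq0:\diag(Z)=I_n\}$. Zhou \cite{Zglobal,Zlocal} studies the program
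\begin{equation}\label{eq:sdp}
\text{(SDP1)}\qquad \text{maximize }\ip{YY^T-\lambda E_n,Z}\ \text{ over } Z\in\M,
\qquad \lambda=\frac{2}{n(n-1)}\sum_{i<j}\ip{Y_i,Y_j}.
\end{equation}
It has only $n$ linear constraints and no tuning parameter, and it does not need the cluster sizes. We write $\hat Z$ for any solution, and $\hat x$ for any leading eigenvector of $\hat Z$ with $|\hat x|^2=n$, oriented so that $\ip{\hat x,u}\ge0$. The labels are estimated by the signs of $\hat x$. Let $\err_j$ be the fraction of $i\in\MC_j$ with $u_i\hat x_i\le0$, and let $\err=w\err_1+(1-w)\err_2$.

\subsection{Our approach and contributions}

The guarantees of \cite{Zlocal} for $\hat Z$ and $\hat x$ both require $s^2w^4$ to be large. We find the true thresholds in a high-dimensional Gaussian model with $w\to0$, specified by (B1) and (B2) in Section~\ref{sec:theory}. In that model we prove the following.

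(a) The matrix $\hat Z$ is consistent if and only if $\liminf s^2w^4\ge1$. We compute its limiting error below this threshold (Theorem~\ref{thm:matrix}).

(b) The vector $\hat x$ is consistent if and only if $s^2w^{10/3}\to\infty$. We compute its angle with $u$ and its misclassification rate throughout the transition (Theorem~\ref{thm:vector}). This is our main result.

(c) The relaxation can be worse than its own input. The signs of the leading eigenvector of $YY^T$ succeed at $s^2=3w^{-3}\log(1/w)$, which is polynomially below the threshold in (b) (Proposition~\ref{prop:other}).

A separate and simpler argument shows that the variance assumption of \cite{Zlocal} can be relaxed by at most a constant factor for balanced clusters (Proposition~\ref{prop:variance}).

\noindent{\bf Where $10/3$ comes from.}
Write $\hat Z$ as the Gram matrix of unit vectors $v_i$, and suppose that $s^2w^4$ is small. The vectors of the rare population gather around one direction. The others spread over the sphere to fit the noise. Their components along that direction turn out to be nearly Gaussian, with a small mean $-t\approx-sw^2/2$ and some variance $q$. We show that, to leading order, the choice of $q$ costs the normalized objective
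\begin{equation}\label{eq:cost}
\frac{w^2}{4q}+t^2q+\frac{q^2}{2}.
\end{equation}
The first term is due to the noise between the two populations, which rewards a large variance. The other two are the price of the constraints $|v_i|=1$. At $t=0$ the minimizer has $q\asymp w^{2/3}$. The signs therefore become informative at $t\asymp w^{1/3}$, that is, at $s^2\asymp w^{-10/3}$.

At this scale $\hat Z$ is far from $uu^T$, so a local analysis around $uu^T$ does not apply. Instead we bound the objective at every feasible point by a Gaussian comparison, and we construct a feasible point that nearly attains the bound. At the transition the two bounds agree to within $O(w^{5/3})$, while \eqref{eq:cost} has order $w^{4/3}$. This is accurate enough to identify the law of the entries of $\hat x$.

\subsection{Prior results}

Let $V_j$ be the trace of the covariance of population $j$. For Gaussian noise with covariances bounded by $I_p$, Theorem 2.3 and Corollary 2.4 of \cite{Zlocal} say the following. Suppose that for some $\xi$ with $1/n_1\lesssim\xi<w^2/16$,
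\[
s^2\ge C/\xi^2\qquad\text{and}\qquad \text{(A2)}\quad |V_1-V_2|\le\xi n\Delta^2/3 .
\]
Then with high probability both $\norm{\hat Z-uu^T}_1/n^2$ and $\sin\angle(\hat x,u)$ are at most $\exp(-s^2w^4/C)$. The hypotheses force $s^2w^4\ge256C$.

Remark 5.5 of \cite{Zlocal} conjectures that the bias controlled by (A2) is of lower order when $w=1/2$, and Section 1.1 there predicts a much weaker assumption in that case. The merged paper \cite{Zmerged} removes (A2) for balanced clusters by adding a constraint to the program. It treats $w$ as a constant.

\subsection{Related work}

Gu\'edon and Vershynin \cite{GuV} introduced the global analysis on which \cite{Zglobal} is based. Exponential error bounds for semidefinite clustering are due to Fei and Chen \cite{FC} and Giraud and Verzelen \cite{GiV}. Sharp exponents for two symmetric Gaussians appear in \cite{Nd,AFW}. Chen and Yang \cite{CY} recently obtained sharp exponents for the Peng--Wei relaxation \cite{PW} with unequal cluster sizes. In our setting their condition is $s^2w^2\to\infty$ and their error bound is $\exp(-(1-o(1))s^2w/8)$. Our lower bounds thus separate SDP1 from that larger program by a power of $w$. A spectral method designed for imbalanced clusters is analyzed in \cite{DGMT}. We know of no earlier lower bound for SDP1, and of no earlier appearance of the exponent $10/3$ in this problem.

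The closest work in method concerns Wigner noise. Montanari and Sen \cite{MS} found the leading value of the program over $\M$ and its detection threshold for a balanced signal. Javanmard, Montanari and Ricci-Tersenghi \cite{JMR} predicted its estimation error by the cavity method. Their picture of one distinguished coordinate and many transverse ones guided our construction. The construction uses the adaptive Gaussian conditioning of Bolthausen \cite{Bo}. Our upper bound combines the Sudakov--Fernique inequality with a matrix inequality of Araki and Yamagami \cite{AY}. See \cite{Ce} for another joint use of Gaussian comparison and conditioning.

\noindent{\bf Organization.}
Section~\ref{sec:theory} states the main results. Section~\ref{sec:kmeans} treats $k$-means rounding and two related procedures. Section~\ref{sec:proof} derives the main theorems from four lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:conclusion} concludes, and the appendix contains the remaining proofs.

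\noindent{\bf Notation.}
We write $|\cdot|$ for the Euclidean norm, and $\norm{\cdot}_\op$, $\norm{\cdot}_F$, $\norm{\cdot}_1$ for the operator, Frobenius and entrywise $\ell_1$ norms. Averages over $i\in[n]$, $\MC_1$ and $\MC_2$ are denoted by $\Av$, $\Av_1$ and $\Av_2$, with the index $i$ suppressed. For a scalar or vector array $(r_i)$ we put $\norm r=(\Av_2|r|^2)^{1/2}$ and $\norm r_4=(\Av_2|r|^4)^{1/4}$. The standard normal distribution function is $\Phi$. A GOE matrix is symmetric, with independent $N(0,1/n)$ entries above the diagonal and $N(0,2/n)$ entries on it. An event holds w.h.p.\ if its probability tends to one. Limits of random quantities are in probability, uniformly over the choices of $\hat Z$ and $\hat x$. The constant $C$ may change from line to line.

\section{Theory}\label{sec:theory}

We consider sequences of models, indexed by $n\to\infty$, that satisfy two assumptions. Here $K$ is a sufficiently large absolute constant, which we do not optimize.

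\noindent{\bf (B1)} $X_i\sim N(\mu^{(j)},I_p)$ for $i\in\MC_j$, $\;w\to0$, and $\min\{n,p/n\}\ge w^{-K}$.

\noindent{\bf (B2)} $s^2w^2\to\infty$ and $s^2w^4=O(1)$.

For example, one may take $p=n^2$ and let $w\to0$ at any rate with $w\ge n^{-1/K}$. Under these assumptions $s^2=np\gamma^2$ for large $n$. Also $V_1=V_2$, so the variance discrepancy plays no role. Put
\[
\theta=sw^2\qquad\text{and}\qquad\kappa=s^2w^{10/3}.
\]

\begin{theorem}[The solution matrix]\label{thm:matrix}
Suppose (B1) and (B2) hold and $\theta\to\theta_\infty$. Then
\[
\frac{\norm{\hat Z-uu^T}_1}{n^2}\;\longrightarrow\;
\begin{cases}1-\Big(\dfrac{\theta_\infty}{2-\theta_\infty}\Big)^2&\text{if }\theta_\infty<1,\\[2mm]0&\text{if }\theta_\infty\ge1.\end{cases}
\]
\end{theorem}

So the hypothesis $s^2w^4\ge C$ in Theorem 2.3 of \cite{Zlocal} can be improved only in its constant. When $s^2w^4\to0$ the error tends to $1$, which is the error of the zero matrix. The eigenvector survives much longer.

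\begin{theorem}[The leading eigenvector]\label{thm:vector}
Suppose (B1) and (B2) hold. Let $z=z_n>0$ be the solution of
\begin{equation}\label{eq:z}
\frac{z^6}{1+z^2}=\frac{\kappa^3}{16}=\frac{s^6w^{10}}{16}.
\end{equation}
\begin{enumerate}
\item[(a)] We have $\sin^2\angle(\hat x,u)=(1+z^2)^{-1}+o(1)$ and $\err=\Phi(-z)+o(1)$.
\item[(b)] If $\liminf\kappa>0$, then $\err_1\to0$.
\item[(c)] If $\kappa\to\infty$ and $\theta\to0$, then $\err=\Phi\big(-(1+o(1))z\big)+o(w)$.
\item[(d)] If $\theta\to0$, then the empirical law of the entries of $\hat x$, standardized to mean zero and variance one, converges weakly to $N(0,1)$.
\end{enumerate}
\end{theorem}

Both populations are thus labeled with vanishing error rates if $\kappa\to\infty$, and half of the sample is mislabeled if $\kappa\to0$. For a rare population it is natural to ask for more, namely that the mistakes be few compared with $n_1$. This also has a sharp threshold.

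\begin{corollary}\label{cor:rare}
Suppose (B1) and (B2) hold and $\theta\to0$. Fix $\delta>0$ and let $s_*^2=4w^{-10/3}\log^{2/3}(1/w)$. If $s^2\ge(1+\delta)s_*^2$, then $\err/w\to0$. If $s^2\le(1-\delta)s_*^2$, then $\err/w\to\infty$.
\end{corollary}

\begin{proof}
Along subsequences with $\kappa$ bounded, use part (a). If $\kappa\to\infty$, then $z^2\sim s^3w^5/4=2(s/s_*)^3\log(1/w)$, and part (c) applies.
\end{proof}

\noindent{\bf The variance discrepancy.}
The other hypothesis of \cite{Zlocal} also has the right order. The next result does not assume (B1) or (B2).

\begin{proposition}\label{prop:variance}
Let $w=1/2$ and $X_i\sim N(\mu^{(j)},\sigma_j^2I_p)$ for $i\in\MC_j$, where $\sigma_j\le1$. Suppose $n\to\infty$, $s^2\to\infty$ and $|V_1-V_2|/(n\Delta^2)\to\nu<\infty$. Then $\norm{\hat Z-uu^T}_1/n^2$ tends to $0$ if $\nu\le1/2$, and to $1-\big(2\nu/(4\nu-1)\big)^2>0$ if $\nu>1/2$.
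\end{proposition}

For instance, take $p=n^3$, $\Delta^2=n^{3/2}$, $\sigma_1^2=1$ and $\sigma_2^2=1-n^{-1/2}$. Then $s^2=n$, and yet the error tends to $5/9$. The conjectured relaxation of (A2) therefore fails for SDP1.

\section{The $k$-means criterion and two variations}\label{sec:kmeans}

Instead of taking signs, one may split the entries of an eigenvector by the $k$-means criterion, as \cite{Zglobal,Zlocal} suggest for the spectral method. For SDP1 this loses all of the gain from $4$ to $10/3$.

\begin{corollary}\label{cor:kmeans}
Suppose (B1) and (B2) hold and $s^2w^4\to0$. Every partition of the entries of $\hat x$ into two groups that minimizes the within-group sum of squares misclassifies $(1/2-o(1))n$ points.
\end{corollary}

Two procedures that use the same matrix $YY^T$ do better.

\begin{proposition}\label{prop:other}
Suppose (B1) and (B2) hold.
\begin{enumerate}
\item[(a)] If $s^2w^3\ge3\log(1/w)$, then the signs of the leading eigenvector of $YY^T$ misclassify $o(n_1)$ points, up to a global sign.
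\item[(b)] Replace $\lambda$ in \eqref{eq:sdp} by $\lambda'=\lambda/2-\lambda_{\max}(YY^T)/(2n)$. Then w.h.p.\ every solution $\hat Z'$ satisfies $\norm{\hat Z'-uu^T}_1/n^2\le C/s=o(w)$.
\end{enumerate}
\end{proposition}

\noindent{\bf Discussion.}
Take $s^2=w^{-\alpha}$ with $3<\alpha<10/3$. By part (a) and Theorem~\ref{thm:vector}, solving SDP1 before taking the eigenvector raises the number of mistakes from $o(n_1)$ to about $n/2$. Part (b) shows that the constraint set $\M$ can reach the exponent $2$ with a different offset. Our lower bounds therefore describe SDP1 and its standard roundings, and they are not information-theoretic. They also do not rule out a rounding that searches $\hat x$ for a few outlying entries.

\section{Proof of Theorems~\ref{thm:matrix} and~\ref{thm:vector}}\label{sec:proof}

Throughout Sections~\ref{sec:proof} and~\ref{sec:lemmas} we assume (B1) and (B2), and we put $\ve=w^{20}$. Finitely many error terms of the form $w^{-C}\min\{n,p/n\}^{-1/C}$ will appear, with $C$ absolute. We choose $K$ so that all of them are $O(\ve)$.

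For $Z\in\M$, write $Z_{ij}=\ip{v_i,v_j}$ with unit vectors $v_i\in\R^n$, and define
\[
\bar v=\Av\,v,\qquad a=\Av_1v,\qquad\rho^2=1-|a|^2,\qquad y_i=v_i-\bar v,\qquad Q=\Av\,yy^T .
\]
Note that $\tr Q=1-|\bar v|^2$. Since $|Z_{ij}-u_iu_j|=1-u_iu_jZ_{ij}$, we have
\begin{equation}\label{eq:loss}
\norm{Z-uu^T}_1/n^2=1-|2wa-\bar v|^2 .
\end{equation}
Let $\Lambda$ be the top eigenvalue of $\Av\,vv^T=\bar v\bar v^T+Q$. For $Z=\hat Z$ there is a corresponding unit eigenvector $f$ such that
\begin{equation}\label{eq:xhat}
\hat x_i=\ip{v_i,f}/\sqrt\Lambda,\qquad \cos\angle(\hat x,u)=\ip{2wa-\bar v,f}/\sqrt\Lambda .
\end{equation}

The first lemma replaces the noise by a GOE matrix. Let
\[
A_0=\frac{YY^T-pP}{\sqrt{np}},\qquad b_0=\frac{P\one_{\MC_1}}{\sqrt{w(1-w)}},\qquad\beta=sw(1-w).
\]

\begin{lemma}[Reduction]\label{lem:reduce}
The data can be coupled with a GOE matrix $W$ so that w.h.p.
\begin{equation}\label{eq:A0}
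\norm{A_0-\beta b_0b_0^T/n-PWP}_\op=O(\ve),\qquad\tr A_0/n=O(\ve).
\end{equation}
On this event $F(\hat Z)\ge\max_\M F-O(\ve)$, where $F(Z)=\theta|a-\bar v|^2+\ip{W,PZP}/n$.
\end{lemma}

The second lemma says that a feasible point pays for the distance between $(y_i)$ and an array that looks Gaussian on each population.

\begin{lemma}[Upper bound]\label{lem:upper}
W.h.p., for every $Z\in\M$ there are $H_1,\dots,H_n\in\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] For $j=1,2$, every unit vector $e$, and all integers $l,m\ge0$ with $l+2m\le8$, the average $\Av_j\ip{H,e}^l|H|^{2m}$ is within $O(\ve)$ of the same moment of $N(0,Q)$.
\item[(b)] If $|e|\le2$ and $e^TQe\ge w^2$, then the empirical distribution function of $\ip{H_i,e}$ over $\MC_2$ is uniformly within $O(\ve)$ of that of $N(0,e^TQe)$.
\item[(c)] With $D=\norm{y-H}^2$,
\begin{equation}\label{eq:upper}
F(Z)\le(\theta-w)|a-\bar v|^2+(2-w)(1-|\bar v|^2)+2w\rho-(1-w)D+O(\ve).
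\end{equation}
\end{enumerate}
\end{lemma}

The third lemma bounds $D$ from below by using $|v_i|=1$. Suppose $\bar v\ne0$, and put
\[
\tau=|\bar v|,\qquad e=-\bar v/\tau,\qquad\sigma^2=e^TQe,\qquad\xi_i=\ip{y_i,e},\qquad h_i=\ip{H_i,e}.
\]
Split $y-H=r_\parallel e+r_\perp$ with $r_\perp\perp e$, so that $D=\norm{r_\parallel}^2+\norm{r_\perp}^2$. Define a number $c$ and an array $\zeta$ by least squares on $\MC_2$:
\[
\xi=ch/\sigma+\zeta,\qquad\Av_2\,\zeta h=0 .
\]

\begin{lemma}[Cost of the unit norms]\label{lem:cost}
On the event of Lemma~\ref{lem:upper}, suppose $\bar v\neq0$ and $\sigma^2\ge w/4$. Let $M=(4\tau^2c^2+2\norm Q_F^2)^{1/2}$. Then
\begin{align}
\norm{r_\parallel}^2&=(\sigma-c)^2+\norm\zeta^2+O(w^{10}),\label{eq:par}\\
M&\le(2+C\norm Q_F)\norm{r_\perp}+2\tau\norm\zeta+C\norm{r_\parallel}\big(\sigma+\norm{r_\parallel}^{1/2}\big)+O(w^{10}).\label{eq:perp}
\end{align}
In particular $M\le C\sqrt D+O(w^{10})$.
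\end{lemma}

The last lemma supplies a matching feasible point. Define
\[
\Psi(t)=(\theta-w)(1+t)^2+(2-w)(1-t^2),\qquad
J(t,c)=\Big(\sqrt{c^2+w(1+t)^2}-c\Big)^2+t^2c^2+\frac{c^4}2 .
\]

\begin{lemma}[Lower bound]\label{lem:lower}
Fix $t_0<1$. For deterministic $t\in[0,t_0]$ and $c\in(0,w^{1/4}]$, which may depend on $n$, w.h.p.
\[
\max_\M F\ge\Psi(t)-\big(1+C(t^2+c^2+w)\big)J(t,c)-Cw^2 .
\]
Here $C$ depends only on $t_0$ and on the bound for $\theta$.
\end{lemma}

We now prove both theorems. By passing to subsequences, we may assume that $\theta\to\theta_\infty$ and $\kappa\to\kappa_\infty\in[0,\infty]$. We take $Z=\hat Z$ and work on the events of the lemmas, where the argument is deterministic. We will use repeatedly that, for every unit vector $e'$,
\begin{equation}\label{eq:var}
e'^TQe'\ge w\ip{a-\bar v,e'}^2+(1-w)\norm{\ip{y,e'}}^2 .
\end{equation}

\subsection{The case $\theta_\infty>0$}

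Here $z\to\infty$. Let $t=\theta_\infty/(2-\theta_\infty)$ if $\theta_\infty<1$, and $t=1$ otherwise. Over $|a|,|\bar v|\le1$, the function $\theta_\infty|a-\bar v|^2+2(1-|\bar v|^2)$ is maximized exactly when $|a|=1$ and $\bar v=-ta$. The value $\max_\M F$ is at least this maximum minus $o(1)$. For $t<1$ this follows from Lemma~\ref{lem:lower} with $c=\sqrt w$, and for $t=1$ from evaluating $F(uu^T)=4\theta+O(w)$.

The function depends only on $(|a|,|\bar v|,\ip{a,\bar v})$, which ranges over a compact set. Hence \eqref{eq:upper} gives
\[
|a|\to1,\qquad|\bar v+ta|\to0,\qquad D\to0 .
\]
Theorem~\ref{thm:matrix} now follows from \eqref{eq:loss}.

By \eqref{eq:var} we have $\sigma^2\ge w/4$, so Lemma~\ref{lem:cost} gives $\norm Q_F\to0$. Therefore $\Lambda\to t^2$ and $|f-a|\to0$, and \eqref{eq:xhat} gives $\cos\angle(\hat x,u)\to1$. This implies $\err\to0$. Finally $\ip{v_i,f}\le1$ and $\Av_1\ip{v,f}=\ip{a,f}\to1$, so $\err_1\to0$ by Markov's inequality.

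\subsection{The basic inequality for $\theta_\infty=0$}

From now on let $t=(\theta-w)/(2-\theta)$. By (B2), $t\sim\theta/2\to0$ and $w=o(t)$. Completing the square gives
\[
(\theta-w)|a-\bar v|^2+(2-w)(1-|\bar v|^2)=\Psi(t)-(2-\theta)t(1+t)\rho^2-(2-\theta)|\bar v+ta|^2 .
\]
Also $2w\rho\le t\rho^2+w^2/t$. So Lemmas~\ref{lem:reduce}, \ref{lem:upper} and~\ref{lem:lower} show that, for any deterministic $c_*\in(0,w^{1/4}]$,
\begin{equation}\label{eq:basic}
\tfrac12t\rho^2+|\bar v+ta|^2+(1-w)D\le\big(1+C(t^2+c_*^2+w)\big)J(t,c_*)+Cw^2/t .
\end{equation}
The right side tends to zero. Thus $\bar v\to0$, and \eqref{eq:loss} completes the proof of Theorem~\ref{thm:matrix}.

\subsection{The case $\theta_\infty=0$ and $\kappa_\infty=0$}

Here $z\to0$ and $t=o(w^{1/3})$. With $c_*=w^{1/3}$, the right side of \eqref{eq:basic} is $O(\Gamma)$, where $\Gamma=w^{4/3}+w^2/t=o(w)$. Hence $\rho\to0$, $|\bar v|^2\le2t^2+o(w)$ and $|a-\bar v|\to1$.

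Let $e'$ be the direction of $a-\bar v$, and let $\sigma'^2=e'^TQe'$. By Lemma~\ref{lem:upper}(a),
\[
\norm{\ip{y,e'}}^2\ge\sigma'^2-2\sigma'\sqrt D-O(w^{10}).
\]
So \eqref{eq:var} gives $(1-o(1))w\le w\sigma'^2+2\sigma'\sqrt D$. It follows that
\[
\Lambda\ge\sigma'^2\gtrsim w^2/\Gamma\gtrsim\min\{w^{2/3},t\},\qquad\text{and hence}\qquad|\bar v|^2+D+w=o(\Lambda).
\]
Therefore $f^TQf\sim\Lambda$ and $\norm{\hat x-\ip{H,f}/\sqrt\Lambda}\to0$. By Lemma~\ref{lem:upper}(b), the empirical law of $\hat x$ tends to $N(0,1)$, so $\err\to1/2$. By \eqref{eq:xhat}, both $\Av\,\hat x$ and $\cos\angle(\hat x,u)$ tend to zero. This proves (a) and (d).

\subsection{The case $\theta_\infty=0$ and $\kappa_\infty>0$}

Now $w=O(t^3)$, and constants may depend on this bound. Put $\eta=t+(w/t^3)^{1/4}$. This quantity is bounded, and it tends to zero if $\kappa_\infty=\infty$. We have
\begin{equation}\label{eq:eta}
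t^2+\sqrt{w/t}+(wt)^{1/4}=O(\eta t),\qquad w^2/t=O(\eta wt^2).
\end{equation}

\noindent{\bf Step 1: orders of magnitude.}
We have $J(t,\sqrt{w/t})=O(wt)$. Conversely, if $c'\ge0$ and $J(t,c')=O(wt)$, then $c'\asymp\sqrt{w/t}$: the second term of $J$ bounds $c'$ from above, and the first bounds it from below. Let $c_*$ minimize $J(t,\cdot)$ over $[0,\infty)$, with value $J_*$. Then $c_*\asymp\sqrt{w/t}=O(w^{1/3})$, and \eqref{eq:basic} gives
\begin{equation}\label{eq:Dup}
D\le J_*+O(\eta wt^2)=O(wt),\qquad\rho^2=O(w),\qquad|\bar v+ta|=O(\sqrt{wt}).
\end{equation}
By \eqref{eq:eta}, it follows that
\begin{equation}\label{eq:geom}
\tau=t(1+O(\eta t)),\qquad|e-a|=O(\eta t),\qquad\ip{a-\bar v,e}=1+t+O(\eta t).
\end{equation}
So $\sigma^2\ge w/4$ by \eqref{eq:var}, and Lemma~\ref{lem:cost} applies. It shows that $M$, $\norm Q_F$ and $|\sigma-c|$ are $O(\sqrt{wt})$. Hence $|c|$ and $\sigma$ are $O(\sqrt{w/t})$.

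\noindent{\bf Step 2: the sharp lower bound on $D$.}
With these estimates, \eqref{eq:perp} becomes $M\le2\norm{r_\perp}+2\tau\norm\zeta+O(\eta t\sqrt{wt})$. We square this and use $2\tau\norm\zeta\norm{r_\perp}\le\norm\zeta^2/2+2\tau^2D$ and $\norm\zeta^2\le D$. This gives
\begin{equation}\label{eq:M}
M^2/4\le\norm{r_\perp}^2+\norm\zeta^2/2+O(\eta wt^2).
\end{equation}
Let $Q'=Q-\sigma^2ee^T$. Then $M^2/4=\tau^2c^2+\sigma^4/2+\norm{Q'}_F^2/2$.

Since $\norm\xi^2\ge c^2-O(w^{10})$, \eqref{eq:var} and \eqref{eq:geom} give
\[
\sigma^2\ge c^2+(1-O(\eta t))\,w(1+t)^2 .
\]
As $|\sigma-c|=o(\sqrt w)$, this forces $0<c\le\sigma$. By concavity of the square root, it also gives
\[
\sigma-c\ge(1-O(\eta t))\Big(\sqrt{c^2+w(1+t)^2}-c\Big).
\]
Combining this with \eqref{eq:par} and \eqref{eq:M}, we obtain
\[
D\ge(1-O(\eta t))J(t,c)+\tfrac12\norm\zeta^2+\tfrac12\norm{Q'}_F^2-O(\eta wt^2).
\]
Now compare with \eqref{eq:Dup}. First, $J(t,c)=O(wt)$, so $c\asymp\sqrt{w/t}$ and $\sigma\sim c$. Second,
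\begin{equation}\label{eq:stable}
\big(J(t,c)-J_*\big)+\norm\zeta^2+\norm{Q'}_F^2=O(\eta wt^2),
\end{equation}
where all three terms are nonnegative.

\noindent{\bf Step 3: the variance.}
Uniformly for $x$ in compact subsets of $(0,\infty)$,
\[
\frac{J(t,\sqrt{xw/t})}{wt}=\frac1{4x}+x+\frac{w}{2t^3}x^2+O(t).
\]
The main term is uniformly strongly convex on such sets, and its minimizer stays in one of them. So \eqref{eq:stable} gives $c^2\sim q$, where $q$ minimizes \eqref{eq:cost}. That is, $4q^2(t^2+q)=w^2$. The number $z'=t/\sqrt q$ then satisfies
\[
\frac{z'^6}{1+z'^2}=\frac{4t^6}{w^2}\sim\frac{\kappa^3}{16}.
\]
The logarithm of the left side has slope between $4$ and $6$ as a function of $\log z'$. Comparing with \eqref{eq:z}, we get $t/c\sim z'\sim z$.

\noindent{\bf Step 4: the eigenvector.}
We have $\bar v\bar v^T+Q=(\tau^2+\sigma^2)ee^T+Q'$, where $\norm{Q'}_F=O(t\sqrt{\eta w})=o(t^2)$. By the Weyl and Davis--Kahan inequalities, $\Lambda\sim t^2+c^2$ and, up to sign,
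\[
f=\alpha e+f',\qquad f'\perp e,\qquad|f'|=O(\sqrt{\eta w}/t)=o(1),\qquad\alpha\to1 .
\]
With this sign, \eqref{eq:xhat} gives $\cos\angle(\hat x,u)\sim t/\sqrt{t^2+c^2}>0$. So the sign agrees with our orientation, and the first claim in (a) follows. Since $\ip{a,f}\to1$, Markov's inequality gives (b) as before.

On $\MC_2$ we decompose
\[
\ip{v,f}=-\alpha\tau+\ip{H,\tilde f}+R,\qquad\tilde f=\frac{\alpha c}\sigma e+f',\qquad R=\alpha\zeta+\ip{r_\perp,f'}.
\]
By \eqref{eq:Dup}, \eqref{eq:stable} and \eqref{eq:eta}, $\norm R^2=O(\eta wt^2+\eta w^2/t)=O(\eta wt^2)$. Moreover $f'^TQf'=f'^TQ'f'=O(w^{3/2}/t)=o(c^2)$. Hence $\tilde f^TQ\tilde f\sim c^2$ and $f^TQf\sim c^2$. As $\norm R=o(c)$, Lemma~\ref{lem:upper}(b) proves (d).

For any $\delta_n\to0$, the fraction of $\MC_2$ on which $|R|>\delta_nt$ is $O(\eta w/\delta_n^2)$. Lemma~\ref{lem:upper}(b) and Step 3 then give
\[
\err_2=\Phi\big(-(1+o(1))z\big)+O(\eta w/\delta_n^2+\ve).
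\]
The choice $\delta_n=w^{1/4}$ completes the proof of (a). If $\kappa_\infty=\infty$, we take $\delta_n=\eta^{1/4}$ instead, and the last term is $o(w)$. Together with (b), this proves (c). \qed

\section{Proof of the key lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:reduce}}

Let $\Xi=X-\E X$. We use the matrix models of Dumitriu and Edelman \cite{DE}. The eigenvalues of $\Xi\Xi^T$ have the law of those of $BB^T$, where $B$ is lower bidiagonal with independent entries $B_{ii}\sim\chi_{p-i+1}$ and $B_{i+1,i}\sim\chi_{n-i}$. The GOE eigenvalues have the law of those of a symmetric tridiagonal matrix with independent entries, $N(0,2/n)$ on the diagonal and $\chi_{n-i}/\sqrt n$ next to it.

Use the same variables $\chi_{n-i}$ in both models. By chi-square tail bounds, w.h.p.\ this tridiagonal matrix and $(BB^T-pI_n)/\sqrt{np}$ differ entrywise by $O(\sqrt{n/p}+\sqrt{\log n/n})$. The difference is tridiagonal, so its operator norm has the same order. Both ensembles are orthogonally invariant. Conjugating by one independent Haar matrix therefore gives a coupling with
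\[
\norm{(\Xi\Xi^T-pI_n)/\sqrt{np}-W}_\op=O(\ve).
\]

Now expand $YY^T$ using $Y=P\one_{\MC_1}(\mu^{(1)}-\mu^{(2)})^T+P\Xi$, and divide by $\sqrt{np}$. Since $\Delta^2=s\sqrt{p/n}$, the signal term is $\beta b_0b_0^T/n$. The two cross terms have norm $O(\Delta\sqrt{wn/p})=O(\sqrt{ws}\,(n/p)^{1/4})=O(\ve)$ w.h.p. This proves the first part of \eqref{eq:A0}. The second part follows, because $\beta/n=O(\ve)$ and $\tr(PWP)$ is centered with bounded variance.

Finally, $\sum_iY_i=0$ implies
\begin{equation}\label{eq:lambda}
-n\lambda=\frac{\tr YY^T}{n-1}=p+\sqrt{np}\,\frac{\tr A_0}{n-1}.
\end{equation}
Thus $YY^T-\lambda E_n=\sqrt{np}\,\big(A_0-\frac{\tr A_0}{n-1}P\big)-n\lambda I_n$. Every $Z\in\M$ is positive semidefinite with trace $n$, and $\beta b_0^TZb_0/n^2=\theta|a-\bar v|^2$. So the objective of SDP1, divided by $n\sqrt{np}$, equals $F(Z)+O(\ve)$ plus a constant. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

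The claims are invariant under rotations, so we may rotate the $v_i$ to make $Q=\diag(q_1,\dots,q_n)$ with $q_1\ge\dots\ge q_n$. Then $q_l\le1/l$. Let $k=\lceil n^{1/100}\rceil$.

\noindent{\bf Step 1: a set of typical arrays.}
Let $\G$ be the set of matrices $G\in\R^{n\times n}$, with rows $G_i$, such that:
\begin{enumerate}
\item[(i)] $\norm G_\op\le3\sqrt n$;
\item[(ii)] $|\sum_{m\le l}(G_{im}^2-1)|\le C\sqrt l\log n$ for all $i$ and $l$;
\item[(iii)] on each $\MC_j$, the average of every monomial of degree at most $8$ in $(G_{i1},\dots,G_{ik})$ is within $n^{-1/4}$ of its standard Gaussian expectation;
\item[(iv)] on $\MC_2$, the fraction of these $k$-vectors in any half-space is within $n^{-1/4}$ of its Gaussian measure.
\end{enumerate}
A standard Gaussian matrix lies in $\G$ w.h.p. Items (i) and (ii) are standard tail bounds. Item (iii) fails with probability $O(k^8\sqrt n/n_1)=o(1)$ by Chebyshev's inequality. Item (iv) follows from the Vapnik--Chervonenkis inequality.

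We claim that for every $G\in\G$ and every $Q$ as above, the vectors $H_i=Q^{1/2}G_i$ satisfy (a) and (b). Split $H_i=H_i'+H_i''$ into its first $k$ coordinates and the rest. Summation by parts and (ii) give
\[
|H_i|^2=O(\log n),\qquad\Big||H_i''|^2-\sum_{l>k}q_l\Big|\le C\log n\Big(q_{k+1}\sqrt k+\sum_{l>k}(q_l-q_{l+1})\sqrt l\Big)\le\frac{C\log n}{\sqrt k},
\]
where $q_{n+1}=0$. By (i), $\Av_j\ip{H'',e}^2\le9|e|^2/(wk)$.

In (a), we may therefore replace $\ip{H,e}$ by $\ip{H',e}$ and $|H|^2$ by $|H'|^2+\sum_{l>k}q_l$, at a cost of $O((\log n)^8/\sqrt{wk})$. The same replacement costs $O(k^{-1/2})$ for a vector with law $N(0,Q)$. What remains is a polynomial in $k$ variables whose coefficients have absolute sum $O(k^8)$. So (iii) proves (a).

For (b), apply (iv) to $\ip{H',e}$. The corresponding Gaussian variance is within $4/k$ of $e^TQe\ge w^2$. The term $\ip{H'',e}$ exceeds $k^{-1/4}$ in absolute value on a fraction $O(1/(w\sqrt k))$ of $\MC_2$. Since the Gaussian density is $O(1/w)$, (b) follows.

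\noindent{\bf Step 2: comparison.}
We use two published inequalities. The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT} states that if two bounded Gaussian processes have the same means, and the increments of the first have no larger variances than those of the second, then its expected supremum is no larger. The Araki--Yamagami inequality \cite{AY} states that for square matrices $B$ and $\tilde B$,
\[
\norm{(BB^T)^{1/2}-(\tilde B\tilde B^T)^{1/2}}_F\le\sqrt2\,\norm{B-\tilde B}_F .
\]

Let $U$ have rows $y_i$, and put $B=UQ^{1/2}$. Since $U^TU=nQ$, we have $PZP=UU^T=\sqrt n\,(BB^T)^{1/2}$ and $\norm B_F\le\sqrt n$. Let $G$ be a standard Gaussian matrix. For any two configurations,
\[
\operatorname{Var}\ip{W,UU^T-\tilde U\tilde U^T}=\frac2n\norm{UU^T-\tilde U\tilde U^T}_F^2\le4\norm{B-\tilde B}_F^2=\operatorname{Var}\big(2\ip{G,B-\tilde B}\big).
\]
Subtract from both processes the deterministic function $\phi(U)=\sup_{G'\in\G}2\ip{G',B}$. Then
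\[
\E\sup_U\big(\ip{W,UU^T}-\phi(U)\big)\le\E\sup_U\big(2\ip{G,B}-\phi(U)\big)\le2\sqrt n\;\E\operatorname{dist}_F(G,\G)\le C\sqrt n .
\]
The last step holds because the distance is a $1$-Lipschitz function of $G$ with median zero. Each $\ip{W,UU^T}$ has variance at most $2n$. By Gaussian concentration, the supremum on the left is at most $n^{3/4}$ w.h.p. On this event, every configuration has some $G'\in\G$ such that, with $H_i=Q^{1/2}G_i'$,
\begin{equation}\label{eq:SF}
\ip{W,PZP}/n\le2\Av\ip{y,H}+O(\ve)=2\tr Q-w\Av_1|y-H|^2-(1-w)D+O(\ve).
\end{equation}

\noindent{\bf Step 3: the rare population.}
On $\MC_1$, write $y=(a-\bar v)+(v-a)$, where $\Av_1|v-a|^2=\rho^2$. By (a), $|\Av_1H|=O(\ve)$ and $\Av_1|H|^2=\tr Q+O(\ve)$. The Cauchy--Schwarz inequality gives
\[
\Av_1|y-H|^2\ge|a-\bar v|^2+\tr Q-2\rho-O(\ve).
\]
Substituting this in \eqref{eq:SF} proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

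By Lemma~\ref{lem:upper}(a), $\norm h^2=\sigma^2(1+O(\ve/w))$. Since $|\xi|\le2$, it follows that $|c|\le3$. Now \eqref{eq:par} is Pythagoras' theorem for $r_\parallel=(c/\sigma-1)h+\zeta$. The same identity gives $\norm\zeta\le\norm{r_\parallel}$.

Put $T=|H|^2-\tr Q$ and $\psi=2\tau ch/\sigma-T$. The constraint $|y+\bar v|=1$ says that $|y|^2=\tr Q+2\tau\xi$. Hence
\begin{equation}\label{eq:identity}
\psi+2\tau\zeta=|y|^2-|H|^2=\ip{r_\perp,y_\perp+H_\perp}+r_\parallel(2h+r_\parallel),
\end{equation}
where $\perp$ denotes the component orthogonal to $e$. Note that $|y_\perp|=|v_\perp|\le1$.

Under $N(0,Q)$, the variable $T$ has second moment $2\norm Q_F^2$ and is uncorrelated with $h$. So $\psi$ has second moment $M^2$. As it is a Gaussian polynomial of degree two, its fourth moment is at most $CM^4$. Its coefficients in $(h,|H|^2)$ are $O(w^{-1/2})$, and $M\ge\norm Q_F\ge\sigma^2\ge w/4$. Lemma~\ref{lem:upper}(a) therefore gives
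\[
\norm\psi=M(1+O(w^{10})),\qquad\norm\psi_4\le CM,\qquad\norm T\le C\norm Q_F,\qquad\norm h_4\le C\sigma .
\]
Since $(1+|H|)^2\le4+2T$, we get
\[
\norm{(1+|H|)\psi}^2\le4\norm\psi^2+2\norm T\norm\psi_4^2\le(4+C\norm Q_F)\norm\psi^2 .
\]
Also $|r_\parallel|\le2+|h|$, which implies $r_\parallel^4\le16r_\parallel^2+16h^4$. So $\norm{r_\parallel}_4\le C(\norm{r_\parallel}^{1/2}+\sigma)$.

Multiply \eqref{eq:identity} by $\psi$ and average over $\MC_2$. H\"older's inequality gives
\[
\norm\psi^2\le\norm{r_\perp}\,\norm{(1+|H|)\psi}+2\tau\norm\zeta\norm\psi+\norm{r_\parallel}\big(2\norm h_4+\norm{r_\parallel}_4\big)\norm\psi_4 .
\]
Dividing by $\norm\psi$ proves \eqref{eq:perp}. The last claim follows because $D$, $\tau$, $\sigma$ and $\norm Q_F$ are bounded. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

The claim concerns only the law of $W$. We may therefore choose the configuration first and then build a GOE matrix around it.

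\noindent{\bf Step 1: the configuration.}
Let $g_1,\dots,g_n$ be independent $N(0,I_n)$ vectors. Put $L=\lceil\ve^{-3}\rceil$, $N=L+L^2$, and
\[
t'=\frac{t+w}{1-w},\qquad\omega=\frac{w(1+t)^2}{1-w},\qquad c_0=c\sqrt{1-w},\qquad\sigma_0^2=\omega+c_0^2 .
\]
For $1\le l\le L$, let $\alpha_l>0$ be proportional to $(c_0/\sigma_0)^l$, with $\sum\alpha_l^2=1$. Since $1-c_0^2/\sigma_0^2\ge w$,
\begin{equation}\label{eq:alpha}
\alpha_1=\sqrt\omega/\sigma_0+O(\ve),\qquad\sum_{l<L}\alpha_l\alpha_{l+1}=c_0/\sigma_0+O(\ve).
\end{equation}
Let $g=\sum_{l\le L}\alpha_lg_l$. Define $m,d\in\R^n$ entrywise by
\[
m=1\text{ on }\MC_1,\qquad m=-t'+cg\text{ on }\MC_2,\qquad d=\sqrt{(1-m^2)_+}.
\]
As $c\le w^{1/4}$, the event $|m_i|>1$ has probability smaller than any power of $w$. Put $\bar d=\E\Av\,d$ and
\[
\delta^2=\E\Av\,d^2=1-t^2-\sigma_0^2+O(\ve),
\]
which is bounded away from zero. With $\circ$ the entrywise product, let
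\[
b_l=\one_{\MC_2}\circ g_l/\sqrt{1-w}\quad(1\le l\le L),\qquad b_l=d\circ g_l/\delta\quad(L<l\le N).
\]
Let $V$ be the matrix with the $L+1$ columns
\[
m=-t\one+\sqrt\omega\,b_0+c_0\sum_{l=1}^L\alpha_lb_l\qquad\text{and}\qquad\frac\delta L\sum_{l=jL+1}^{(j+1)L}b_l\quad(1\le j\le L).
\]
Given $m$, row $i$ of $V$ has squared norm distributed as $m_i^2+d_i^2\chi_L^2/L$. So w.h.p.\ normalizing the rows changes $V$ by $O(\ve\sqrt n)$ in Frobenius norm. When $\norm W_\op\le3$, this changes the quadratic expression defining $F$ by $O(\ve)$. It is thus enough to evaluate that expression at $V$.

\noindent{\bf Step 2: the matrix.}
Apply Gram--Schmidt to $b_0,\dots,b_N$, and complete the result to an orthonormal basis $\hat b_0,\dots,\hat b_{n-1}$ by a fixed rule. Then $\hat b_l$ is a function of $g_1,\dots,g_l$. Define a symmetric matrix $W$ by
\[
\hat b_j^TW\hat b_l=\ip{\hat b_j,g_{l+1}}/\sqrt n\quad(j>l),\qquad\hat b_l^TW\hat b_l=\sqrt{2/n}\,\ip{\hat b_l,g_{l+1}}.
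\]
To see that $W$ is a GOE matrix, let $\Pi_l$ be the projection orthogonal to $\hat b_0,\dots,\hat b_l$. For a fixed symmetric matrix $S$,
\[
\ip{W,S}=n^{-1/2}\sum_{l=0}^{n-1}\big\langle g_{l+1},\;\sqrt2\,(\hat b_l^TS\hat b_l)\hat b_l+2\Pi_lS\hat b_l\big\rangle .
\]
The summands are conditionally Gaussian martingale differences. Their conditional variances add up to the constant $2\norm S_F^2/n$. Hence $\E e^{\mathrm i\ip{W,S}}=e^{-\norm S_F^2/n}$, which is the GOE characteristic function.

\noindent{\bf Step 3: the objective.}
Consider $\ip{b_j,b_l}/n$, $\ip{b_j,\one}/n$ and $\ip{b_j,g_{l+1}}/n$ for $0\le j,l\le N$. Each is an average of independent terms and has variance $O(1/n)$. By Chebyshev's inequality, w.h.p.\ all are within $n^{-1/4}$ of their means. These means are zero, except that $\E|b_l|^2/n=1$ and
\[
\pi_l:=\E\ip{b_l,g_l}/n=\begin{cases}\sqrt{1-w}&\text{if }1\le l\le L,\\\bar d/\delta&\text{if }L<l\le N.\end{cases}
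\]
It follows that $|\hat b_l-Pb_l/\sqrt n|=O(Nn^{-1/4})$. Up to an error of this order, $b_j^TPWPb_l/n$ equals $\pi_{\max(j,l)}$ if $|j-l|=1$, and zero otherwise. By \eqref{eq:alpha},
\begin{align*}
\ip{W,PVV^TP}/n&=2\sqrt{1-w}\Big(\sqrt\omega\,c_0\alpha_1+c_0^2\sum_{l<L}\alpha_l\alpha_{l+1}\Big)+2\delta\bar d+O(\ve)\\
&=2(1-w)c\sigma_0+2\delta\bar d+O(\ve).
\end{align*}
The first column alone contributes $\theta(1+t)^2+O(\ve)$ to the signal term. We now use the identities
\begin{align*}
2(1-w)c\sigma_0&=(2-w)\sigma_0^2-\omega-(1-w)(\sigma_0-c)^2,\\
2\delta\bar d&=(2-w)\delta^2-(1-w)\,\E\norm{d-\delta}^2 .
\end{align*}
Since $\sigma_0^2+\delta^2=1-t^2+O(\ve)$ and $\omega=w(1+t)^2+O(w^2)$, they give
\begin{equation}\label{eq:low}
\max_\M F\ge\Psi(t)-(\sigma_0-c)^2-\E\norm{d-\delta}^2-Cw^2 .
\end{equation}

We have $\sigma_0^2-c^2=w(1+t)^2(1+O(w+c^2))$. So $(\sigma_0-c)^2$ equals the first term of $J(t,c)$ up to a factor $1+O(w+c^2)$. On $\MC_2$, wherever $|m|\le1$,
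\[
d^2-\delta^2=2t'cg-c^2(g^2-1)+O(w),\qquad(d+\delta)^{-2}\le\tfrac14+C(t^2+c^2+w+c^2g^2),
\]
and the $O(w)$ term is deterministic. Taking Gaussian moments gives
\[
\E\norm{d-\delta}^2\le\big(1+C(t^2+c^2+w)\big)\big(t'^2c^2+c^4/2\big)+Cw^2 .
\]
Finally, $t'^2c^2-t^2c^2=O(wtc^2+w^2)=O(t^2c^4+w^2)$. Substituting these bounds in \eqref{eq:low} proves the lemma. \qed

\section{Conclusion}\label{sec:conclusion}

For the solution matrix of SDP1, the SNR condition of \cite{Zlocal} has the right power of $w$, and its variance condition has the right order for balanced clusters. For the leading eigenvector, under (B1) and (B2), the power of $w$ improves from $4$ to $10/3$ and no further. Our proofs use Gaussian noise and a large ratio $p/n$. We have not determined the thresholds when $p$ is comparable to $n$, or the threshold for labeling every point correctly.

\appendix

\section{Proofs for Section~\ref{sec:kmeans}}

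\begin{proof}[Proof of Corollary~\ref{cor:kmeans}]
Let $x$ be the standardized version of $\hat x$. An optimal partition $(S,S^c)$, with $|S|=\alpha n$, maximizes $(\Av\,x\one_S)^2/(\alpha(1-\alpha))$. By Theorem~\ref{thm:vector}(d) and $\Av\,x^2=1$, the empirical law of $x$ can be coupled with $N(0,1)$ with vanishing mean square error. Write $\alpha=\Phi(y)$. Uniformly in $S$, the criterion is then at most
\[
\frac{\Phi'(y)^2}{\Phi(y)\Phi(-y)}+o(1)\le\frac2\pi e^{-(1-2/\pi)y^2}+o(1).
\]
Here we used P\'olya's inequality $(2\Phi(y)-1)^2\le1-e^{-2y^2/\pi}$, which compares a square with the disc of equal area. The split at the median attains $2/\pi-o(1)$. Hence an optimal partition has $\alpha\to1/2$. As $n_1=o(n)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
By \eqref{eq:A0}, w.h.p.\ $A_0=\beta b_0b_0^T/n+R$, where $R=PRP$ and $\norm R_\op\le3$. By (B2), $\beta\to\infty$ and $\beta=O(1/w)$.

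(a) The leading eigenvector of $YY^T$ is that of $A_0$. Write it as $\beta b_0+r$ with $r\perp b_0$, and let $\Pi$ be the projection orthogonal to $b_0$. The eigenvalue is $\beta+O(1)$, so $(\beta+O(1))r=\Pi R(\beta b_0+r)$. It follows that $|r-\Pi Rb_0|=O(\sqrt n/\beta)$.

The vector $\Pi PWb_0$ is a standard Gaussian vector $g$ with two directions projected out. So w.h.p.\ $\Av(r-g)^2=O(\beta^{-2})$, which is $o(w)$ because $\beta^2w\sim s^2w^3\to\infty$. Thus $|r_i-g_i|\le1$ for all but $o(n_1)$ indices. On $\MC_1$ the entries of $\beta b_0$ tend to $+\infty$. On $\MC_2$ they equal $-(1+o(1))sw^{3/2}$, and $\Phi(1-(1+o(1))sw^{3/2})=o(w)$. Markov's inequality completes the proof.

(b) Let $a_j=\Av_jv$. Split $\tr Q=B+I$ into its between-group and within-group parts,
\[
B=w(1-w)|a_1-a_2|^2\le B_*:=4w(1-w),\qquad I=1-w|a_1|^2-(1-w)|a_2|^2 .
\]
By \eqref{eq:lambda}, $(-n\lambda'-p)/\sqrt{np}=\beta/2+O(1)$. Up to an additive constant, the normalized objective is therefore $\frac\beta2(B-I)+O(B+I)$. At $uu^T$ we have $B=B_*$ and $I=0$. So at any solution, $\frac\beta2(B_*-B+I)\le C(B_*+I)$, and hence $B_*-B+I=O(w/\beta)=O(1/s)$. Finally, by \eqref{eq:loss},
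\[
\norm{\hat Z'-uu^T}_1/n^2=I+w(1-w)|a_1+a_2|^2\le I+B_*-B .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:variance}}

We may assume $V_1\ge V_2$. Let $\bar V=(V_1+V_2)/2$ and $a_j=\Av_jv$. By Theorem 2.7 of \cite{Zlocal}, w.h.p.
\[
\norm{YY^T-\E YY^T}_\op\le C(n\Delta+\sqrt{np}+n),
\]
which is $o(n\Delta^2)$ because $s^2\to\infty$. We have $\E YY^T=\Delta^2uu^T/4+P\Gamma P$, where $\Gamma$ is diagonal with entry $V_j$ on $\MC_j$. Taking traces gives $-n\lambda=\bar V+o(n\Delta^2)$. Since $\bar v=(a_1+a_2)/2$,
\[
\ip{P\Gamma P+\bar VE_n/n,\,Z}=\sum_i\Gamma_{ii}|v_i-\bar v|^2+n\bar V|\bar v|^2=n\bar V-\frac{n(V_1-V_2)}4\big(|a_1|^2-|a_2|^2\big).
\]
Subtract $n\bar V$ from the objective of SDP1 and divide by $n^2\Delta^2/16$. Uniformly over $\M$, the result is
\[
|a_1-a_2|^2-4\nu\big(|a_1|^2-|a_2|^2\big)+o(1).
\]
Every pair $(a_1,a_2)$ in the unit ball is feasible when $n\ge4$. The main term is maximized exactly when $|a_2|=1$ and $a_1=-\alpha a_2$, where $\alpha=1$ if $\nu\le1/2$ and $\alpha=1/(4\nu-1)$ otherwise. By compactness, $|a_1-a_2|\to1+\alpha$ at every solution. By \eqref{eq:loss} the error is $1-|a_1-a_2|^2/4$, which has the stated limit. \qed

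\end{document}
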